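# Approximating Vertex Cuts and the Graph Search Problem in Semi-Streaming Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a searcher who must locate a hidden vertex using queries of non-uniform cost, in an undirected graph too large to store. The edges can only be read in sequential passes, with $n\,\mathrm{polylog}\,n$ bits of memory. Good search strategies are built from vertex cuts, and these, unlike edge cuts, do not survive sparsification. We show that they can nevertheless be computed in this memory. For polynomially bounded integer vertex costs, we give a randomized polynomial-time algorithm that finds a $(1+\epsilon)$-approximate minimum vertex cut between two given sets, together with a nearly maximum packing of paths, in $2^{O(\sqrt{\log n})}/\epsilon^7$ passes. The earlier pass bounds known to us are polynomial in $n$. As a consequence, $2^{O(\sqrt{\log n})}$ passes suffice for $O(\sqrt{\log n})$-approximations of treewidth and of the average-case Graph Search Problem with polynomially bounded integer costs and weights.

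**Keywords:** Graph Searching, Vertex Separators, Maximum Flow, Treewidth, Streaming Algorithms

## 1 Introduction

In the *Graph Search Problem* (GSP), a target is hidden in a connected graph $G$. A query to a vertex $v$ costs $c(v)$. It either finds the target or reveals which component contains the target once $v$ is removed from the remaining graph. A weight $w(x)$ records how often $x$ is the target. The goal is a strategy, or *decision tree*, $D$ minimizing

$$c_G(D)=\sum_{x}w(x)\sum_{q\in Q(D,x)}c(q),$$

where $Q(D,x)$ is the sequence of queries made when the target is $x$. Szyfelbein [24] reduced this problem to vertex separation and obtained an $O(\sqrt{\log n})$-approximation.

A decision tree takes only $O(n\log n)$ bits, whereas the graph may have $\Theta(n^2)$ edges. We ask whether a good strategy can be found in memory comparable to its own size. In the *semi-streaming* model, the vertices, costs and weights are known. The edges arrive in an arbitrary order, without deletions, and may be read several times. The algorithm has $n\,\mathrm{polylog}\,n$ bits of memory and should make few passes.

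### 1.1 Motivations and Applications

The edge-query variant with uniform weights is Dasgupta's hierarchical clustering. There one pass suffices, because it is enough to store a cut sparsifier [1, 5].

This approach is unavailable for vertex queries. The matching-contractors of Assadi, Bernstein, Langley, Lau and Wang [4] show that a subgraph with $n\,\mathrm{polylog}\,n$ edges may have to distort some vertex cut by a factor $n^{1/4-o(1)}$.

The obstacle already appears in the most basic question, that of separating two given sets by few vertices. Sparse certificates find a cut of size $k$ in one pass, but use $\tilde O(kn)$ space [7]. For unit costs, a reduction to exact bipartite matching gives $n^{3/4+o(1)}$ passes [6]. We know of no earlier semi-streaming algorithm with $n^{o(1)}$ passes, even for a constant approximation factor. The same question underlies algorithms for treewidth and for the elimination orders used in sparse matrix factorization [13, 15].

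### 1.2 Organization of the paper and our results

Section 2 introduces the notation. All costs and weights in our theorems are polynomially bounded integers, and all algorithms are randomized and run in polynomial time.

In Section 3 we prove the main result, Theorem 1: minimum vertex cuts and maximum path packings can be $(1+\epsilon)$-approximated in $2^{O(\sqrt{\log n})}/\epsilon^7$ semi-streaming passes.

Instead of deleting edges, the algorithm adds them. We complete disjoint vertex sets to cliques so that no long induced path remains, while vertex cuts change by a factor of only $2^{O(\sqrt{\log n})}$. Flows in the resulting graph are easy to compute. The main new step (Lemmas 4 and 5) uses these flows to solve the original problem almost exactly, although the added edges do not preserve distances. The cliques themselves are found using cuts. We break this circularity by adding a universal vertex and gradually lowering its cost.

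In Section 4 we obtain $O(\sqrt{\log n})$-approximations for the GSP and for treewidth in $2^{O(\sqrt{\log n})}$ passes. As a function of $n$, this matches the ratios of [24, 15], which have access to the whole graph.

Appendix A reviews related work and credits the techniques we use. Appendix B derives balanced separators from cuts, and Appendix C treats numerical precision.

## 2 Notions and Preliminaries

Let $n$ be the number of vertices of the input, and let $\Gamma=2^{\lceil\sqrt{\log n}\rceil}$. Our subroutines run on graphs with $O(n)$ vertices, possibly far fewer. The notation $\tilde O$ hides powers of $\log n$. A positive number is *moderate* if it lies between $n^{-O(1)}$ and $n^{O(1)}$, and a vector is moderate if all its entries are.

Every procedure below takes polynomial time. On a graph with vertex set $V$ it uses $\tilde O(|V|)$ bits, including the work done between passes. The lemmas therefore state only the number of passes. Each randomized step fails with probability $n^{-A}$, for a constant $A$ of our choice, and we condition on all of them succeeding. Connected components and a spanning forest take one pass.

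We write $c(S)=\sum_{v\in S}c(v)$, and $N(S)$ for the neighbors of $S$ outside $S$.

### 2.1 Decision trees and levels of OPT

An ordering of the vertices defines a decision tree $D$: always query the first remaining candidate. Let $G_{D,v}$ be the candidate subgraph in which $v$ is queried. It is the component of $v$ after all earlier vertices are deleted.

The tree $D$ can be computed from the ordering in one pass. Give each edge the smaller rank of its ends as a key, and maintain a spanning forest of maximum total key. This forest determines the components of every suffix of the ordering.

Exchanging the order of summation gives $c_G(D)=\sum_v c(v)\,w(G_{D,v})$. Fix an optimal tree $D^*$ and let $S_k^*=\{v: w(G_{D^*,v})>k\}$.

**Lemma 1 ([24]).** *Every component of $G-S_k^*$ has weight at most $k$, and $\mathrm{OPT}(G)=\int_0^\infty c(S_k^*)\,dk$.*

*Proof.* A component lies in $G_{D^*,v}$, where $v$ is its first queried vertex, and $v\notin S_k^*$. Each vertex $v$ contributes $c(v)w(G_{D^*,v})$ to the integral. ∎

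### 2.2 Cuts and separators

> **Minimum Vertex Cut Problem**
>
> **Input:** A graph $G$, costs $c$, and sets $X,Y\subseteq V$.
>
> **Output:** An *$X$–$Y$ cut*, that is, a set $S\subseteq V$ meeting every $X$–$Y$ path, with $c(S)$ minimum.

A *packing* assigns nonnegative values to $X$–$Y$ paths so that the paths containing any vertex $v$ have total value at most $c(v)$. By Menger's theorem, the maximum total value equals the minimum cost of a cut. We represent a packing by a flow on $O(|V|)$ edges, from which its $O(|V|)$ paths can be listed one at a time.

A *2-separator* is a set $S$ such that every component of $G-S$ has weight at most $w(G)/2$.

### 2.3 Flows and basic bounds

A *flow* $f$ assigns a nonnegative value to each arc, that is, each orientation of an edge. Let $\partial f(v)$ be the outflow at $v$ minus the inflow, and let the *load* $\lambda_f(v)$ be their sum. The *congestion* of $f$ is $\max_v\lambda_f(v)/c(v)$.

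A *demand* is a vector $b\in\mathbb R^V$ summing to zero. For connected $G$, let $\|b\|_G$ be the least congestion of a flow with $\partial f=b$. This is a norm, and

$$\|b\|_1/c(V)\le\|b\|_G\le\|b\|_1/c_{\min},\tag{1}$$

where the upper bound is obtained by routing along any spanning tree.

A vector $h\ge0$ *dominates* $\phi\in\mathbb R^V$ in $G$ if $|\phi(u)-\phi(v)|\le h(u)+h(v)$ for every edge $uv$. In that case every flow in $G$ satisfies

$$|\langle\partial f,\phi\rangle|\le\langle\lambda_f,h\rangle.\tag{2}$$

A *certificate* for $b$ is such a pair $(\phi,h)$ with $\langle b,\phi\rangle>\langle c,h\rangle$. By (2), it proves that $\|b\|_G>1$.

**Definition.** A *$(\beta,\kappa)$-completion* of a connected graph $G$ is a graph $G^+$, obtained by turning every class of a partition of $V$ into a clique, such that:

1. every induced path of $G^+$ has at most $\beta$ vertices;
2. $\|b\|_G\le\kappa\|b\|_{G^+}$ for every demand $b$.

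We store only the partition. One pass over $G$ then simulates one pass over $G^+$.

## 3 Vertex Cuts in Streams

**Theorem 1.** *Let $G$ be an undirected graph with integer costs in $[1,n^{O(1)}]$, let $X,Y\subseteq V$, and let $0<\epsilon<1$. There is a randomized polynomial-time algorithm that uses $\tilde O(n)$ bits and $2^{O(\sqrt{\log n})}/\epsilon^7$ passes, and with high probability returns an $X$–$Y$ cut $S$ and an integral packing of value at least $(1-\epsilon)c(S)$.*

The proof is completed at the end of Section 3.3. Until then, $G$ is connected, its costs are moderate reals, and all demands have $\ell_1$-norm at most $n^{O(1)}$. In Sections 3.1 and 3.2 we are given a $(\beta,\kappa)$-completion $G^+$ with $\beta,\kappa\le\Gamma^{O(1)}$. To *obtain* a flow means to compute its vectors $\partial f$ and $\lambda_f$.

### 3.1 How to route in a completion

For any nonnegative vertex lengths, some shortest path between two given vertices is induced. In $G^+$ it is therefore enough to consider short walks.

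**Lemma 2.** *Let $r$ be a demand, and let $g\in\mathbb R^V$, $K$, $C$ and $\|r\|_1$ be moderate. In $\Gamma^{O(1)}$ passes we obtain one of the following:*

- *(a) a flow $f$ in $G^+$ with $\lambda_f\le3Kc$, $\langle g,\lambda_f\rangle\le14C$ and $\|r-\partial f\|_1\le\|r\|_1/\Gamma$;*
- *(b) vectors $\psi$ and $p\ge0$ such that $g+p$ dominates $\psi$ in $G^+$ and $\langle r,\psi\rangle\ge C+K\langle c,p\rangle$.*

*Proof.* Let $\mu=\|r\|_1/2$, $\zeta=1/(10\Gamma)$, $\theta=\zeta\mu/C$ and $\eta=\zeta/(18\beta^2)$. Write $r^+$ and $r^-$ for the positive and negative parts of $r$. Each vertex $v$ owns three *resources*:

- a start resource of capacity $r^+(v)+\zeta\mu/|V|$;
- an end resource of capacity $r^-(v)+\zeta\mu/|V|$;
- a visit resource of capacity $Kc(v)$.

A walk $P$ uses the start resource of its first vertex, the end resource of its last vertex, and one visit resource for each occurrence of a vertex. Sums along $P$, such as $g(P)$, count multiplicities. The *profit* of $P$ is $\pi(P)=1-\theta g(P)$. We call $P$ *admissible* if it has at most $\beta$ vertices, each with $\theta g(v)\le1$.

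In step $t=0,1,\dots$, we give each admissible walk the value

$$x_t(P)=x^\circ\exp\big(\eta\,(t\pi(P)-N_t(P))\big).$$

Here $x^\circ$ is the least capacity divided by $\beta^2|V|^\beta$. A resource is *tight* if the total value using it is at least its capacity. The counter $N_t$ of a resource is the number of earlier steps in which it was tight.

Initially no capacity is exceeded. In one step, the usage of a resource grows by a factor of at most $e^\eta$, and it does not grow if the resource is tight. Hence usage never exceeds $e^\eta$ times capacity. In particular, the total value satisfies

$$|x_t|\le e^\eta(1+\zeta)\mu\le(1+3\zeta)\mu\le2\mu.$$

The value $x_t(P)$ is a product of factors attached to the vertices of $P$. The sums over all $i$-vertex prefixes ending at each vertex can be computed from those for $i-1$ in one pass, and likewise for suffixes. Recomputing these sums when needed, we find all usages and the total profit in $O(\beta^2)$ passes.

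We run $T=\lceil(\eta\zeta)^{-1}\max\{2,\ln(2\mu/x^\circ)\}\rceil=\Gamma^{O(1)}$ steps. There are two cases.

*Case 1: some step has $\sum_Px_t(P)\pi(P)\ge(1-4\zeta)\mu$.* Let $f$ be the flow formed by the walks of that step. Its load is at most twice the visit usage, so $\lambda_f\le3Kc$. Also $\theta\sum_Px_t(P)g(P)\le7\zeta\mu$, so $\langle g,\lambda_f\rangle\le14C$.

Both $r^+$ and the vector of start usages lie below a vector of sum at most $(1+3\zeta)\mu$. Their sums are $\mu$ and at least $(1-4\zeta)\mu$, so their $\ell_1$-distance is at most $10\zeta\mu$. The same holds for $r^-$ and the end usages. This gives (a).

*Case 2: no step reaches this profit.* Let $y=N_T/T$. In one step, each exponent changes by at most $3\beta\eta$ in absolute value. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$|x_{t+1}|-|x_t|\le\eta\Big((1-4\zeta)\mu-\sum_{\varrho\text{ tight}}\mathrm{cap}(\varrho)\Big)+18\beta^2\eta^2\mu.$$

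Summing over $t$, and using $|x_T|\ge0$ and $|x_0|\le2\mu$, gives

$$\sum_\varrho\mathrm{cap}(\varrho)\,y(\varrho)\le(1-2\zeta)\mu.\tag{3}$$

Moreover, every walk with at most $\beta$ vertices satisfies

$$y(P)+\theta g(P)\ge1-\zeta.\tag{4}$$

For admissible walks this follows from $x_T(P)\le2\mu$. For the others, $\theta g(P)>1$.

Write $y_{\rm s},y_{\rm e},y_{\rm v}$ for the start, end and visit parts of $y$, and let $q=\theta g+y_{\rm v}$. Define

$$d(v)=\min\Big\{1-\zeta,\ \min_{P}\big(y_{\rm s}(\text{first vertex of }P)+q(P)\big)\Big\},$$

where $P$ ranges over all walks in $G^+$ ending at $v$. The inner minimum is attained by an induced path. Thus $\beta$ passes of the Bellman–Ford algorithm compute $d$, and (4) applies to the minimizing walk. We have

$$1-\zeta-y_{\rm e}(v)\le d(v)\le y_{\rm s}(v)+q(v),$$

and $d(v)\le d(u)+q(v)$ for every edge $uv$.

Let $\psi_0(v)=q(v)-d(v)$ if $r(v)>0$, and $\psi_0(v)=-d(v)$ otherwise. Then $q$ dominates $\psi_0$, and

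$$\langle r,\psi_0\rangle\ge(1-\zeta)\mu-\langle r^+,y_{\rm s}\rangle-\langle r^-,y_{\rm e}\rangle\ge\zeta\mu+K\langle c,y_{\rm v}\rangle,$$

where the second inequality is by (3). Taking $\psi=\psi_0/\theta$ and $p=y_{\rm v}/\theta$ gives (b). ∎

**Lemma 3.** *Let $r$ be a demand, and let $g$, $\delta$ and $\omega$ be moderate. There is a number $\Lambda=\Gamma^{O(1)}$, depending only on $\omega$ and an upper bound on $\|r\|_1$, such that in $\Gamma^{O(1)}$ passes we obtain one of the following:*

- *(a) a flow $f'$ in $G^+$ with $\lambda_{f'}\le\Lambda c$, $\langle g,\lambda_{f'}\rangle\le\Lambda\delta$ and $\|r-\partial f'\|_1\le\omega$;*
- *(b) vectors $\psi$ and $p\ge0$ such that $g+p$ dominates $\psi$ in $G^+$ and $\langle r,\psi\rangle\ge\delta+4\langle c,p\rangle$.*

*Proof.* Let $F$ be the sum of the flows found so far. In round $j=0,1,\dots$, apply Lemma 2 to $r-\partial F$ with $K=4\cdot15^j$ and $C=15^j\delta$. Before round $j$ we have

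$$\lambda_F\le(15^j-1)c,\qquad\langle g,\lambda_F\rangle\le(15^j-1)\delta.$$

If the round returns $(\psi,p)$, then by (2),

$$\langle r,\psi\rangle\ge C+K\langle c,p\rangle-\langle\lambda_F,g+p\rangle\ge\delta+4\langle c,p\rangle.$$

Otherwise the remaining demand shrinks by a factor $\Gamma$. It falls below $\omega$ within $J=O(\sqrt{\log n})$ rounds, and we take $\Lambda=15^J$. ∎

### 3.2 How to cut using a completion

We now move almost all of the flow from $G^+$ into $G$. For fixed lengths $g$, we first make the part left in $G^+$ cheap, while keeping its congestion bounded. Varying $g$ then makes its average congestion small.

**Lemma 4.** *Let $b$ be a demand. Let $g$, $\omega$ and $\delta\le1$ be moderate, with $\langle c,g\rangle=1$. In $\Gamma^{O(1)}/\delta^2$ passes we obtain either a certificate for $b$, or flows $f$ in $G$ and $f'$ in $G^+$ with*

$$\lambda_f\le3c,\quad\langle g,\lambda_f\rangle\le1,\quad\lambda_{f'}\le\Lambda c,\quad\langle g,\lambda_{f'}\rangle\le\Lambda\delta,\quad\|b-\partial f-\partial f'\|_1\le\omega.$$

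*Here $\Lambda=\Gamma^{O(1)}$ does not depend on $g$ or $\delta$. The value of $f$ on any arc can be computed from the stored data.*

*Proof.* We store two vectors, $\phi$ and $h\ge0$. For an arc $a=(u,v)$ of $G$, let

$$g_a=g(u)+g(v),\qquad z_a=\frac{\phi(u)-\phi(v)-h(u)-h(v)}{g_a},\qquad f_a=\frac{e^{z_a}}{g_a}.$$

Let $Z=\sum_ae^{z_a}=\langle g,\lambda_f\rangle$. We use the potential

$$\Psi=Z+\langle c,h\rangle-\langle b,\phi\rangle.$$

The procedure is as follows.

> **Algorithm 1.** Start with $\phi=h=0$ and repeat:
>
> 1. If $Z>1$, set $h\leftarrow h+(\ln Z)g$.
> 2. For each $v$ with $\lambda_f(v)>3c(v)$, find $d(v)$ such that raising $h(v)$ alone by $d(v)$ would bring $\lambda_f(v)$ into $[2c(v),3c(v)]$. Let $d(v)=0$ for the other vertices. Set $h\leftarrow h+d$.
> 3. If $\Psi<-1$, return the certificate $(\phi,h+Zg)$.
> 4. Apply Lemma 3 to $r=b-\partial f$. If it gives a flow $f'$, return $f$ and $f'$.
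> 5. Otherwise set $\phi\leftarrow\phi+\eta\psi$ and $h\leftarrow h+\eta p$, where $\eta=\delta/2$.

Step 1, when executed, makes $Z=1$. It changes $\Psi$ by $1-Z+\ln Z\le0$.

Step 2 takes $O(\log n)$ passes, by bisection for all vertices simultaneously. The derivative of $Z$ with respect to $h(v)$ is $-\lambda_f(v)$. Raising $h(v)$ alone would therefore lower $Z$ by at least $2c(v)d(v)$. When all raises are made together, each arc term falls by at least the average of the two decreases that its ends would cause separately. So $Z$ falls by at least $\langle c,d\rangle$, and $\Psi$ does not increase. After this step, $Z\le1$ and $\lambda_f\le3c$. In particular, the flows returned in Step 4 are as required.

The output of Step 3 is a certificate. Indeed, $z_a\le e^{z_a}\le Z$ for all arcs, so $h+Zg$ dominates $\phi$. Also $\langle c,h+Zg\rangle-\langle b,\phi\rangle=\Psi<0$.

Step 5 changes $z_a$ by $\eta y_a$, where

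$$y_a=\frac{\psi(u)-\psi(v)-p(u)-p(v)}{g_a}.$$

Since $g+p$ dominates $\psi$, we have $y_a\le1$ and

$$\bar y_a:=\max\{y_a,-1\}\le\frac{\psi(u)-\psi(v)+p(u)+p(v)}{g_a}.$$

From $e^{\eta y_a}\le1+\eta\bar y_a+\eta^2$, it follows that $Z$ grows by at most $\eta\langle\partial f,\psi\rangle+\eta\langle\lambda_f,p\rangle+\eta^2$. Hence $\Psi$ changes by at most

$$-\eta\langle r,\psi\rangle+\eta\langle\lambda_f+c,p\rangle+\eta^2\le-\eta\delta+\eta^2=-\delta^2/4,$$

where the inequality is by Lemma 3(b) and $\lambda_f\le3c$.

After the first execution of Step 1, $\Psi=1+\ln(2|E|)$. There are thus $O(\delta^{-2}\log n)$ iterations. Finally, $\|r\|_1\le\|b\|_1+3c(V)$ throughout, so one value of $\Lambda$ serves all calls. ∎

**Lemma 5.** *Let $b$ be a demand and let $\epsilon<1$ be moderate. In $\Gamma^{O(1)}/\epsilon^7$ passes we find either a certificate for $b$, or a flow $f$ on at most $2|V|$ arcs of $G$ with congestion at most $1+\epsilon$ and $\|b-\partial f\|_G\le\epsilon$.*

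*Proof.* Set $\omega=\epsilon c_{\min}/4$, which fixes $\Lambda$. Let

$$\xi=\epsilon/10,\quad K=8\kappa/\epsilon,\quad\delta=\xi/(K\Lambda),\quad W=3+K\Lambda,\quad T=\lceil W\xi^{-2}\ln|V|\rceil.$$

In round $t=1,\dots,T$, let $q_t$ be the probability distribution on $V$ proportional to $\exp\big((\xi/W)\sum_{s<t}a_s(v)\big)$. Apply Lemma 4 with

$$g(v)=\frac{(1-\xi)q_t(v)+\xi/|V|}{c(v)}.$$

If it returns a certificate, we stop. Otherwise it returns $f_t$ and $f_t'$, and we set

$$a_t(v)=\frac{\lambda_{f_t}(v)+K\lambda_{f'_t}(v)}{c(v)}\in[0,W].$$

By Lemma 4, $\langle q_t,a_t\rangle\le(1+\xi)/(1-\xi)$. Apply the inequality $e^{\xi x}\le1+\xi(1+\xi)x$, valid for $x\in[0,1]$, to the normalizing constant of $q_t$. For every $v$, this gives

$$\frac1T\sum_ta_t(v)\le\frac{W\ln|V|}{\xi T}+\frac{(1+\xi)^2}{1-\xi}\le1+\epsilon.$$

Let $f$ and $f'$ be the averages of the two sequences of flows. Then $f$ has congestion at most $1+\epsilon$, and $f'$ has congestion at most $2/K$. Therefore

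$$\|b-\partial f\|_G\le\kappa\cdot\frac2K+\frac{\omega}{c_{\min}}\le\epsilon,$$

where we used the second property of a completion and (1).

To store $f$, spend one pass per round adding the arcs of $f_t/T$. View the stored flow as a bipartite graph between out-copies and in-copies of the vertices. Whenever an arc closes a cycle, alternately raise and lower the values around it until one vanishes. This preserves $\partial f$ and $\lambda_f$, and keeps the support a forest.

The total number of passes is $T\cdot\Gamma^{O(1)}/\delta^2=\Gamma^{O(1)}/\epsilon^7$. ∎

**Lemma 6.** *Let $X,Y\subseteq V$ and let $\epsilon<1$ be moderate. In $\Gamma^{O(1)}/\epsilon^7$ passes we find an $X$–$Y$ cut $S$ and a packing of value at least $c(S)/(1+\epsilon)$.*

*Proof.* We may assume that $X$ and $Y$ are nonempty. For a guess $k$, add vertices $s$ and $t$ of cost $k$, adjacent to $X$ and $Y$ respectively. Adding them to $G^+$ as well gives a $(3\beta+2,\kappa+1)$-completion. Indeed, deleting $s$ and $t$ leaves at most three pieces of an induced path, and flow on the new edges needs no rerouting.

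Apply Lemma 5 to $b=\frac k2(\mathbf 1_s-\mathbf 1_t)$.

*Suppose it returns a certificate $(\phi,h)$.* The intervals $I_v=[\phi(v)-h(v),\phi(v)+h(v)]$ of adjacent vertices intersect. So for each $\theta\in[\phi(t),\phi(s)]$, the set $S_\theta=\{v:\theta\in I_v\}$ meets every $s$–$t$ path. The average cost of these sets is at most

$$\frac{2\langle c,h\rangle}{\phi(s)-\phi(t)}<k.$$

The cheapest one therefore avoids $s$ and $t$, and is an $X$–$Y$ cut of cost less than $k$.

*Suppose it returns a flow.* The remaining demand $r_0$ has norm at most $\epsilon$. Given $r_j$ of norm at most $\epsilon2^{-j}$, apply Lemma 5 with accuracy $1/2$ to $2^jr_j/\epsilon$. No certificate exists for this demand. Scaling back, we obtain a flow of congestion at most $\frac32\epsilon2^{-j}$, which leaves a demand $r_{j+1}$ of norm at most $\epsilon2^{-j-1}$.

By (1), after $O(\log n)$ rounds the rest can be routed on a spanning tree with congestion at most $\epsilon$. The sum of all these flows routes $b$ with congestion at most $1+5\epsilon$. Reduce its support as in Lemma 5, and decompose it into $s$–$t$ paths, discarding cycles. A path contributes twice its value to the load of each inner vertex. Scaling by $2/(1+5\epsilon)$ thus gives a packing of value $k/(1+5\epsilon)$.

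The guess $k=c_{\min}$ must yield a packing, and any guess above $6c(V)$ must yield a cut. Bisection over the values $c_{\min}(1+\epsilon)^i$ finds consecutive guesses that yield a packing and a cut, in this order. Rescaling $\epsilon$ finishes the proof. ∎

### 3.3 How to build a completion

We use two standard results on edge-weighted graphs with moderate weights. Both take polynomial time, and space nearly linear in the size of their input.

**Cut sparsifiers [11].** A graph on $N$ vertices has a reweighted subgraph with $O(N\xi^{-2}\log n)$ edges that preserves every cut within a factor $1\pm\xi$. It can be found with high probability in nearly linear time.

**Spectral decomposition (cf. [18]).** Let $M$ be a graph on $T$ in which each $v$ has weighted degree at most $Dc(v)$, where $D$ and $1/\xi$ are at most $n^{O(1)}$. We can partition $T$ so that the edges between parts weigh at most $\xi c(T)$, and every part $Q$ satisfies

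$$M(A,Q\setminus A)\ge\chi\min\{c(A),c(Q\setminus A)\}\quad\text{for all }A\subseteq Q,\qquad\chi=\Omega\Big(\frac{\xi^2}{D\log^2n}\Big).$$

This is obtained by repeatedly removing cuts of sparsity $O(\xi/\log n)$, found by power iteration and Cheeger's inequality, and charging each cut to its lighter side.

In the next two lemmas, an *oracle call* returns an $X$–$Y$ cut $S$ and a packing of value at least $c(S)/2$.

**Lemma 7.** *Given $T\subseteq V$, with $\Gamma^{O(1)}$ oracle calls we can find a set $S$ with $c(S)\le c(T)/\Gamma$ and the following property. If a demand $b$ is supported on $T\setminus S$, satisfies $|b|\le c$, and sums to zero on every component of $G-S$, then $\|b\|_G\le\Gamma^{O(1)}$.*

*Proof.* Let $L=\lceil\log_2|V|\rceil$, $\sigma=c(T)/(\Gamma L)$ and $R=\lceil4\Gamma L\ln|V|\rceil$. We build a weighted graph $M$ on $T$ in rounds, starting with no edges.

We store only a sparsifier $\tilde M$, whose cuts are within a factor 2 of those of $M$. It is maintained by merge-and-reduce. Two stored sparsifiers that represent equally many rounds are replaced by a sparsifier of their union, with error $O(1/\log R)$ and fresh random bits.

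In each round, decompose $\tilde M$ so that the edges between parts weigh at most $\sigma/16$. Label the parts by distinct $L$-bit strings. Each bit position splits $T$ into sets $X$ and $Y$ with $M(X,Y)\le\sigma/8$, and we call the oracle on each split.

If all $L$ cuts cost at most $\sigma$, return their union $S$. Otherwise some packing has value above $\sigma/2$. Let $m$ be the graph that joins the two ends of each of its paths by an edge weighted with the value of that path. The degree of $v$ in $m$ is at most $c(v)$. Add $m$ to $M$ and start a new round.

*At most $R$ graphs are added.* For the analysis, give every $v\in T$ a probability distribution $\pi_v$ on $T$, initially concentrated at $v$. When $m$ is added, replace it by

$$\Big(1-\frac{\deg_m v}{c(v)}\Big)\pi_v+\sum_u\frac{m(uv)}{c(v)}\cdot\frac{\pi_u+\pi_v}2.$$

The total entropy $\sum_vc(v)H(\pi_v)$ lies in $[0,c(T)\ln|V|]$. By concavity and Pinsker's inequality, it grows by at least $\sum_{uv}m(uv)\,\mathrm{TV}(\pi_u,\pi_v)^2$, where $\mathrm{TV}$ is the total variation distance.

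For the current split, let $a_v$ be the mass that $\pi_v$ puts on the side not containing $v$, before the update. In every earlier update, the edges within a side left $\sum_vc(v)a_v$ unchanged, and each crossing edge raised it by at most its weight. Hence $\sum_vc(v)a_v\le M(X,Y)\le\sigma/8$. For every edge $uv$ of $m$,

$$\mathrm{TV}(\pi_u,\pi_v)^2\ge2\,\mathrm{TV}(\pi_u,\pi_v)-1\ge1-2a_u-2a_v.$$

So the entropy grows by at least $\sigma/2-\sigma/4=\sigma/4$, which proves the bound. Consequently we may take $D=2R$, and $\chi=\Gamma^{-O(1)}$.

*The set $S$ has the required property.* Clearly $c(S)\le L\sigma=c(T)/\Gamma$. Each component of $G-S$ meets at most one part, so $b$ sums to zero on every part. By the max-flow min-cut theorem, $b$ can be routed in $\tilde M$ with edge congestion $1/\chi$, and hence in $M$ with edge congestion $2/\chi$. Replacing the edges of $M$ by their paths gives $\|b\|_G\le4R/\chi$. ∎

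**Lemma 8.** *With $\Gamma^{O(1)}$ oracle calls and $O(\sqrt{\log n})$ further passes, we can find a $(\beta_0,\kappa_0)$-completion of $G$. The bounds $\beta_0,\kappa_0=\Gamma^{O(1)}$ do not depend on how the oracle is implemented.*

*Proof.* Let $T_0=V$, and obtain $T_{i+1}$ by applying Lemma 7 to $T_i$. Since the costs are moderate, $T_\ell=\emptyset$ for some $\ell=O(\sqrt{\log n})$. The *level* of a vertex is the largest $i$ such that it belongs to $T_i$. Let $G_i$ be the subgraph induced by the vertices of level at most $i$. For each $i$ and each component of $G_i$, turn the level-$i$ vertices of that component into a clique.

Every edge of $G^+$ between vertices of level at most $i$ stays within one component of $G_i$. So on an induced path with all levels at most $i$, the level-$i$ vertices are pairwise adjacent. There are at most two of them, and they are consecutive. Removing them leaves at most two induced paths with lower levels. By induction, the path has at most $2^{i+2}-2$ vertices. We take $\beta_0=2^{\ell+1}$.

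Now consider a flow in $G^+$ of congestion at most 1. Let $b_i$ be the demand routed by its part on the added edges of level $i$. This demand is supported on $T_i\setminus T_{i+1}$ and satisfies $|b_i|\le c$. It sums to zero on each clique, and each level-$i$ clique lies in one component of $G-T_{i+1}$. Lemma 7 gives $\|b_i\|_G\le\Gamma^{O(1)}$. Summing over the levels gives $\kappa_0=1+\ell\,\Gamma^{O(1)}$. ∎

We are now ready to prove the main theorem.

*Proof of Theorem 1.* We may assume $\epsilon\ge1/(c(V)+1)$, since at this accuracy an integral packing already has value $c(S)$. Let $\xi=\epsilon/4$. The procedure is as follows.

> **Algorithm 2.**
>
> 1. Add a vertex $z$ of cost $c(V)$, adjacent to all vertices. Let $G^+$ be the complete graph.
> 2. While $c(z)>\xi$:
>    - halve $c(z)$;
>    - replace $G^+$ by the completion of Lemma 8, answering its oracle calls by Lemma 6 with the old $G^+$.
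> 3. Apply Lemma 6 to $X$ and $Y$ with accuracy $\xi$.
> 4. Remove $z$ from the cut, and remove the paths through $z$ from the packing.

The graph with $z$ is connected. Initially, any demand with $|b|\le c$ can be routed on the star at $z$ with congestion 1. So the complete graph is a $(2,1)$-completion.

Halving one cost can only increase the norms $\|\cdot\|_G$ and $\|\cdot\|_{G^+}$, and by at most a factor 2. A $(\beta_0,\kappa_0)$-completion thus remains a $(\beta_0,2\kappa_0)$-completion, which is enough for Lemma 6. Lemma 8 then restores the parameters $(\beta_0,\kappa_0)$, so no loss accumulates.

All costs remain moderate, and there are $O(\log n)$ iterations. The total number of passes is $\Gamma^{O(1)}/\epsilon^7$.

Let $S$ be the final cut. If $S$ is empty, we are done. Otherwise $c(S)\ge1$, and the remaining packing has value at least

$$\frac{c(S)}{1+\xi}-\xi\ge(1-\epsilon)c(S).$$

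An exact maximum flow computation on its $O(n)$ stored edges gives an integral packing of at least this value. ∎

## 4 Searching in General Graphs

Polylogarithmically many applications of Theorem 1 yield a balanced separator.

**Theorem 2.** *There are an absolute constant $\gamma>0$ and a number $\rho=O(\sqrt{\log n})$ with the following property. Let $G$ have integer costs in $[1,n^{O(1)}]$ and integer weights in $[0,n^{O(1)}]$, with $w(G)>0$. In $\tilde O(|V|)$ bits, polynomial time and $2^{O(\sqrt{\log n})}$ passes, we can find with high probability a set $S$ such that:*

1. *every component of $G-S$ has weight at most $(1-\gamma)w(G)$;*
2. *$c(S)\le\rho\,c(S')$ for every 2-separator $S'$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *For integer costs in $[1,n^{O(1)}]$ and integer weights in $[0,n^{O(1)}]$, the GSP has a randomized polynomial-time $O(\sqrt{\log n})$-approximation algorithm using $\tilde O(n)$ bits and $2^{O(\sqrt{\log n})}$ passes.*

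*Proof.* Start with the single piece $G$. For a piece $\mathcal G$ of positive weight, compute a set $S_{\mathcal G}$ by Theorem 2, and make the components of $\mathcal G-S_{\mathcal G}$ new pieces. Order the vertices by the depth at which they enter a separator, and put the pieces of weight zero last. Let $D$ be the decision tree of this ordering.

The recursion has depth $O(\log n)$. Pieces at the same depth are disjoint, so they can share their passes within $\tilde O(n)$ bits.

For $v\in S_{\mathcal G}$ we have $G_{D,v}\subseteq\mathcal G$. Vertices in pieces of weight zero contribute nothing to the cost. Let $J_{\mathcal G}$ be the interval $\big((1-\gamma)w(\mathcal G),\,w(\mathcal G)\big]$. By Lemma 1, for every $k\in J_{\mathcal G}$ the set $S^*_{k/2}\cap\mathcal G$ is a 2-separator of $\mathcal G$. Therefore

$$c_G(D)\le\sum_{\mathcal G}w(\mathcal G)\,c(S_{\mathcal G})\le\frac\rho\gamma\sum_{\mathcal G}\int_{J_{\mathcal G}}c(S^*_{k/2}\cap\mathcal G)\,dk\le\frac\rho\gamma\int_0^\infty c(S^*_{k/2})\,dk=\frac{2\rho}\gamma\,\mathrm{OPT}(G),$$

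where the third inequality holds because nested pieces have disjoint intervals, and all other pairs of pieces are vertex-disjoint. ∎

For any decision tree $D$, the sets $\{v\}\cup N(G_{D,v})$ are the bags of a tree decomposition with tree $D$. This represents a tree decomposition in $O(n\log n)$ bits.

**Theorem 4.** *For a connected graph $G$, a tree decomposition of width $O(\mathrm{tw}(G)\sqrt{\log n})$, in this representation, can be found with high probability in polynomial time, $\tilde O(n)$ bits and $2^{O(\sqrt{\log n})}$ passes.*

*Proof.* Use unit costs and let $k=\mathrm{tw}(G)+1$. Under any weights, every subgraph of $G$ has a 2-separator with at most $k$ vertices [13]. Start with the piece $C=V$.

If $|C|\le|N(C)|$, set $S_C=C$. Otherwise, consider the graph on $C\cup N(C)$ formed by the edges with an end in $C$. Apply Theorem 2 to it twice: once with unit weights on $C$, and once with unit weights on $N(C)$, if this set is nonempty. Let $S_C$ consist of the vertices of $C$ in the two separators.

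The components $C'$ of $G[C\setminus S_C]$ become new pieces. They satisfy

$$|C'|\le(1-\gamma)|C|,\qquad|N(C')|\le(1-\gamma)|N(C)|+2\rho k.$$

The depth is therefore $O(\log n)$, and $|N(C)|\le2\rho k/\gamma$ for every piece. Order the vertices by depth. The bag of $v\in S_C$ lies in $S_C\cup N(C)$, so it has $O(\rho k)$ vertices.

One pass, storing up to $|C|$ neighbors of each piece, decides which case applies. Theorem 2 is used only when $|N(C)|<|C|$, so the instances at one depth have at most $2n$ vertices in total. ∎

## 5 Conclusions and further work

We have shown that vertex cuts in undirected graphs can be $(1+\epsilon)$-approximated in semi-streaming space with $n^{o(1)}$ passes, for fixed $\epsilon$ and polynomially bounded integer costs. The same resources give $O(\sqrt{\log n})$-approximations for graph search and treewidth.

We have not reached a polylogarithmic number of passes. A hierarchy with $\ell$ levels changes cuts by a factor $n^{O(1/\ell)}\,\mathrm{polylog}\,n$ and allows induced paths with about $2^\ell$ vertices. Balancing the two gives our bound, and it is open whether this loss is necessary. It would also be interesting to handle edge deletions, and to implement the method in parallel and distributed models.

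## A Related work

**Vertex-capacitated flows.** The closest result is the parallel algorithm of Haeupler, Jiang, Long, Saranurak and Wang [16]. It has almost-linear work and subpolynomial depth, and it also handles minimum-cost flows, which we do not. It works with the whole edge set and relies on length-constrained expanders. Shortcutting flows through an expander hierarchy appears in [17, 16], and vertex expander hierarchies appear in [21]. The construction in Lemma 8 is a version of these ideas without lengths.

**Boosting.** Turning a crude flow algorithm into an accurate one is known for edge capacities [23] and for transshipment [10, 25]. The exponential potential in Lemma 4 is modeled on these works. The vector $h$ is what allows it to handle vertex capacities. The outer loop of Lemma 5, multiplicative weights with an oracle of bounded congestion, is used in a similar way in [12].

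**Other ingredients.** Lemma 2 follows the multiplicative method for short flow paths [8]. Cycle cancelling in streams is from [6], and the entropy argument in Lemma 7 is from [20]. Lowering the cost of a universal vertex parallels the chain of regularized Laplacians in [19].

**Separators and search.** Appendix B adapts the primal-dual method of [2] and the geometric theorem of [3], whose proof we take from [9]. Sherman's algorithm [22] reaches the ratio $O(\sqrt{\log n})$ with a small polynomial number of flow computations. We need only polylogarithmically many, because the geometric work can be done between passes. The analysis in Theorem 3 is that of [24, 14], and the recursion in Theorem 4 follows [13].

## B Proof of Theorem 2

Place $\lfloor4|V|w(v)/w(G)\rfloor$ *tokens* on each vertex $v$. Their number $N$ satisfies $3|V|\le N\le4|V|$. Fix

$$a=\tfrac1{6400},\quad\sigma=\tfrac1{10},\quad s=\Big(\frac{\sigma a}{16}\Big)^2,\quad k=\lfloor\sqrt{2\ln N}\rfloor+1,\quad\Delta=\frac s{2k},\quad\gamma_0=\frac a2.$$

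Given vectors $v_i\in\mathbb R^N$ indexed by the tokens, call $i$ and $j$ *close* if $\|v_i-v_j\|^2\le\Delta$. A *violating path* is a path of at most $k$ close pairs whose ends have squared distance above $s$.

**Lemma 9.** *Let $U$ be a set of tokens containing no violating path. Suppose that $\|v_i\|\le5$ for $i\in U$, and that $\sum_{\{i,j\}\subseteq U}\|v_i-v_j\|^2\ge N^2/8$. With probability at least $1/4$, a random projection yields disjoint sets $A,B\subseteq U$, each of size at least $\gamma_0N$, with no close pair between them.*

*Proof.* Project onto a standard Gaussian vector $\mathbf z$. Let $A_0$ and $B_0$ be the $\lceil aN\rceil$ lowest and highest tokens of $U$.

At least $N^2/1600$ pairs have squared distance at least $1/8$. The projections of such a pair differ by less than $\sigma$ with probability at most $1/4$. So with probability at least $1/2$, at least $N^2/3200=2aN^2$ pairs differ by at least $\sigma$. In that event, $A_0$ and $B_0$ are separated by a gap of at least $\sigma$. Otherwise, every such pair would contain one of fewer than $2aN$ extreme tokens.

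If this gap is present, take a maximal matching $M$ of close pairs between $A_0$ and $B_0$, and let $A$ and $B$ be the unmatched tokens. If not, let $M=\emptyset$. Break ties so that replacing $\mathbf z$ by $-\mathbf z$ swaps the two sides and keeps $M$. We succeed if the gap is present and $|M|\le aN/2$.

Suppose that success has probability below $1/4$. Then $\mathbb E|M|\ge aN/8$. For $0\le\ell\le k$, let $Z_i^\ell$ be the maximum of $\langle v_j-v_i,\mathbf z\rangle$ over all $j$ reachable from $i$ within $U$ by at most $\ell$ close pairs. There is no violating path, so the Gaussian Poincaré and maximal inequalities give

$$\mathrm{Var}\,Z_i^\ell\le s,\qquad\mathbb EZ_i^\ell\le\sqrt{2s\ln N}.$$

Let $e_i$ be $1$ for matched tokens of $B_0$, $-1$ for matched tokens of $A_0$, and $0$ otherwise. By symmetry $\mathbb Ee_i=0$, so $\mathbb E[e_iZ_i^\ell]\ge-\sqrt s$.

If $i\in A_0$ is matched to $j$, then $Z_i^{\ell+1}\ge Z_j^\ell+\sigma$. Every other token satisfies $Z_i^{\ell+1}\ge Z_i^\ell$. Hence

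$$\sum_iZ_i^{\ell+1}\ge\sum_iZ_i^\ell+\sum_ie_iZ_i^\ell+\sigma|M|.$$

The expected sum starts at 0 and grows by at least $(\sigma a/8-\sqrt s)N=\sqrt s\,N$ in each step. This forces $k\le\sqrt{2\ln N}$, a contradiction. ∎

We use the matrix multiplicative weights bound [2]. Let $F_1,\dots,F_T$ be symmetric $N\times N$ matrices of norm at most 4, let $0<\eta\le1$, and let $\Sigma_t$ be the multiple of $\exp(-\frac\eta4\sum_{j<t}F_j)$ with trace $N$. Then

$$\frac1N\sum_tF_t\bullet\Sigma_t\le\lambda_{\min}\Big(\sum_tF_t\Big)+4\eta T+\frac{4\ln N}\eta.\tag{5}$$

*Proof of Theorem 2.* For $\tau=1,2,4,\dots$, we play $T$ rounds of the following game, and stop at the first separator returned. In round $t$, let the vectors $v_i$ be the columns of $\Sigma_t^{1/2}$. Write $L(\cdot)$ for the Laplacian of a weighted graph on the tokens. Greedily find a maximal family of disjoint violating paths. There are three cases.

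1. *The paths cover at least $N/25$ tokens.* Let $F_t$ be the sum, over these paths, of $L(\text{pair of ends})-L(\text{path})$. Then $F_t\bullet\Sigma_t\ge sN/(50(k+1))$.

   Otherwise, let $U$ consist of the uncovered tokens with $\|v_i\|\le5$. It omits fewer than $N/12$ tokens.

2. *We have $\sum_{\{i,j\}\subseteq U}\|v_i-v_j\|^2<N^2/8$.* Let $F_t=I/4-L(K_U)/N$, where $K_U$ is the complete graph on $U$. Then $F_t\bullet\Sigma_t\ge N/8$.

3. *Lemma 9 applies.* Find $A$ and $B$, using $O(\log n)$ trials. Multiply the costs in $G$ by $N$. For each token of $A\cup B$, attach a pendant vertex of cost $\tau$ to the vertex holding it. Apply Theorem 1, with $\epsilon=1/2$, to the two sets of pendant vertices.

   If the cut costs at most $\gamma_0N\tau/2$, return its part $S$ in $V$.

   Otherwise, divide the packing by $\tau$ and join the end tokens of its paths. This gives a graph $m$ with degrees at most 1 and total weight at least $\gamma_0N/4$, none of whose edges is a close pair. Let $F_t=L(m)-(\Delta\gamma_0/8)I$. Then $F_t\bullet\Sigma_t\ge\Delta\gamma_0N/8$.

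In all cases, $\|F_t\|\le4$ and $F_t\bullet\Sigma_t\ge\nu N$ for a fixed $\nu=\Omega(1/k)$. We take $\eta=\nu/8$ and $T=\lfloor64\nu^{-2}\ln N\rfloor+1=O(\log^2n)$.

*A returned set is balanced.* The cut deletes at most $\gamma_0N/2$ pendant vertices. No component of $G-S$ holds a surviving token of both $A$ and $B$. So every component misses at least $\gamma_0N/2$ tokens, and hence at least $\gamma w(G)$ weight, where $\gamma=\gamma_0/4$. Also $c(S)\le\gamma_0\tau/2$.

*A set is returned once $\tau\ge32c(S')/(\Delta\gamma_0)$, where $S'$ is a cheapest 2-separator.* Each component of $G-S'$ holds at most $2|V|\le2N/3$ tokens. Treat the tokens on $S'$ as singletons. We can then choose $x\in\{\pm1\}^N$ that is constant on each component and takes each sign at least $N/3$ times.

We claim that $x^\top F_tx\le0$ in every round.

- In Case 1, this is the triangle inequality for the cut defined by $x$.
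- In Case 2, each sign occurs at least $N/4$ times in $U$, so $x^\top L(K_U)x\ge N^2/4$.
- In Case 3, every path joining opposite signs meets $S'$. So $x^\top L(m)x\le4Nc(S')/\tau\le\Delta\gamma_0N/8$.

If all $T$ rounds ended without a separator, (5) would give $\nu T\le\nu T/2+32\nu^{-1}\ln N$. This contradicts the choice of $T$.

Thus either $\tau=1$ and $S$ is empty, or $c(S)\le32c(S')/\Delta=O(\sqrt{\log n})\,c(S')$.

There are $O(\log^3n)$ calls to Theorem 1. Each $F_t$ is described by $O(N)$ numbers. The matrix $\Sigma_t$ is never stored. Whenever a distance, a trace or a projection is needed, we evaluate a Taylor series of the exponential using matrix-vector products. This takes polynomial time and $\tilde O(N)$ bits. ∎

## C Numerical precision

The procedures were described in exact arithmetic. We explain why polylogarithmically many bits per number suffice.

In Section 3, the stored vectors have entries of absolute value $n^{O(1)}$. The lengths $g$ are moderate because of the term $\xi/|V|$ in Lemma 5. We store these vectors as multiples of $n^{-A}$, for a large constant $A$. Cycle cancelling uses only additions and subtractions, so it is exact on this grid.

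The dense flows of Lemmas 2 and 4 are defined by exact formulas in the stored vectors and integer counters. We only evaluate sums over them. The walk sums have a large range, but they involve only additions and multiplications of positive numbers. Floating-point numbers with $O(\log n)$ bits therefore give relative error $n^{-\Omega(A)}$. The errors have the following effects.

- A tightness test in Lemma 2 can err only within a factor $1\pm n^{-\Omega(A)}$ of the capacity. This adds an error of the same order to the usage bound and to (3).
- Domination is restored after rounding by increasing $p$ or $h$ by $n^{-\Omega(A)}$.
- An error in a computed demand is added to the leftover $\omega$, for which Lemma 5 has a factor 2 to spare.
- Each iteration of Algorithm 1 changes $\Psi$ by an extra $n^{-\Omega(A)}$. This is negligible against the gain $\delta^2/4$ and the margin in the test $\Psi<-1$.

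All loops have polynomial length, with exponents independent of $A$. For large $A$, these errors change only constants.

In Appendix B, the matrix in the exponent has polylogarithmic norm. Polylogarithmically many Taylor terms and bits therefore give any inverse-polynomial accuracy. The estimates there tolerate such errors in $\Delta$, $s$ and $\sigma$ after an adjustment of constants.
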